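# A short proof for combinatorial contracts with a cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the multi-agent contract problem in which a principal uses a linear contract to incentivize at most $k$ agents, each of whom either exerts effort or does not. For XOS rewards, which include monotone submodular rewards, Gong et al. (2025) obtained a 0.0197-approximation. They use a value oracle and a demand oracle over sets of size at most $k$. We give a short, self-contained proof of their theorem with the same oracles, and the proof yields the ratio $1/(3(1+\varepsilon))$ for any fixed $\varepsilon\in(0,1)$. The algorithm takes a demand set and deletes agents, in any order, as long as its reward minus half its price stays at or above a target. Once no deletion is possible, the principal's utility meets the target as well. No scaling lemma or numerical optimization is needed. With an ordinary, unconstrained demand oracle, the same argument gives the ratio $1/(5(1+\varepsilon))$.

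**Keywords** Contract design · Principal-agent model · XOS functions · Approximation algorithms

## 1 Introduction

Contract theory asks how to pay for effort that cannot be observed. A principal sees only the outcome of a task, so she motivates the agents by promising them shares of her reward. When several agents work together, the share an agent requires depends on how much he adds to the others. Choosing the team is then a combinatorial optimization problem.

Dütting et al. (2023) gave a constant-factor approximation for this problem when the reward is XOS and can be accessed by value and demand queries. Gong et al. (2025) limited the team to $k$ agents and proved a ratio of 0.0197, using demand queries that obey the same limit. Their proof has four stages:

1. A decomposition lemma separates expensive agents from the others.
2. A demand query at square-root prices finds a valuable set.
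3. The scaling lemma of Dütting et al. (2023) shrinks this set while controlling its marginals.
4. A case analysis combines the bounds, and its four parameters are optimized, partly numerically.

This paper proves their theorem by a shorter route, with the ratio $1/(3(1+\varepsilon))$. We fix a target $\nu$ for the principal's utility and make two observations. First, at suitable prices, the arithmetic-geometric mean (AM-GM) inequality shows that the optimal utility is at most $2\nu$ plus the surplus of a demand set. Second, suppose that this surplus is at least $\nu$, and delete agents from the demand set as long as the surplus *at half the prices* remains at least $\nu$. When this stops, removing any agent would take the surplus below $\nu$. This is a lower bound on every marginal, and it suffices to show that the principal earns at least $\nu$. The marginals never have to be tracked during the deletions, which was the purpose of the scaling lemma.

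### 1.1 Related work

**Classic Contracts.** The hidden-action model goes back to Holmström (1979) and Grossman and Hart (1983). Carroll (2015) showed that linear contracts are optimal in a worst-case sense.

**Combinatorial Contracts.** Babaioff et al. (2006) introduced combinatorial contracts for teams, and Dütting et al. (2023) studied them for complement-free rewards. Later work treats budgets (Feldman et al. 2025), welfare (Aharoni et al. 2025) and online arrivals (Dütting et al. 2026). For budgets, Feldman et al. (2025) shrink a team by filling bags of agents and then restore its marginals by a second procedure.

The closest result in strength that we know of is due to Feldman et al. (2026). They state a ratio of $1/3.287$ for submodular rewards with value and demand queries, without a cardinality constraint. Their algorithm refines the square-root pricing framework by guessing both the reward and the payment of an optimal solution, whereas ours searches over one number. This description follows their introduction; we have not compared their Appendix C with our proof line by line. They also give a guarantee with value queries alone, a setting we do not treat.

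**Borrowed Ideas.** Square-root prices, the use of a demand set, Inequality (2) and the geometric search come from Dütting et al. (2023). Our Lemma 2 is an AM-GM version of their bound on $\sum_i\sqrt{c(i)}$; a payment-sensitive form of that bound appears as Lemma 3 of Dütting et al. (2026). Our Lemma 3 is a standard property of demand sets. Deleting agents whose marginals are too small is also an existing technique; see Feldman et al. (2025) and Appendix D of Feldman et al. (2026). Controlling cardinality by a uniform price, as in Corollary 1, is in the spirit of Badanidiyuru et al. (2012). What we add is the stopping rule of Algorithm 1, the prices that go with it, and their analysis.

### 1.2 Organization

Section 2 states the model. Section 3 proves three elementary lemmas. Section 4 shows how to reach a given target or certify that it is too high, and Section 5 searches for the target and proves the main theorem. Section 6 concludes.

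## 2 Preliminaries

**The $k$-cardinality principal-agent setting.** Let $A=\{1,\dots,n\}$ be the set of agents and let $1\le k\le n$ be an integer. Agent $i$ incurs a cost $c(i)\ge0$ if he exerts effort. If exactly the agents in $S$ exert effort, the expected reward is $f(S)$, where $f$ is monotone and $f(\emptyset)=0$. For $i\in S$, write
$$\Delta_i(S)=f(S)-f(S\setminus\{i\}).$$
For any vector $w$ indexed by agents, write $w(S)=\sum_{i\in S}w(i)$.

**Utilities.** The cheapest linear contract that incentivizes $S$ gives each $i\in S$ the share $\alpha_i(S)=c(i)/\Delta_i(S)$ of the reward, and gives the other agents nothing. The problem of Gong et al. (2025) is
$$\max_{S\subseteq A:\,|S|\le k}\ g(S)=\Big(1-\sum_{i\in S}\alpha_i(S)\Big)f(S).\tag{1}$$
As usual, $\alpha_i(S)=0$ if $c(i)=0$, and $g(S)=-\infty$ if some $i\in S$ has $c(i)>0=\Delta_i(S)$. Let $S^*$ be an optimal solution. The best utility of a set with at most one agent is
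$$M=\max\Big\{0,\ \max_{i\in A}\big(f(\{i\})-c(i)\big)\Big\}.$$

**Reward Function Classes.** Throughout, $f$ is *XOS*, that is, the pointwise maximum of finitely many additive functions with nonnegative weights. Every monotone submodular function with $f(\emptyset)=0$ is XOS (Lehmann et al. 2006). We use two consequences of the definition. The first is subadditivity: $f(S\cup T)\le f(S)+f(T)$. The second is
$$\sum_{i\in S}\Delta_i(S)\le f(S).\tag{2}$$
To see (2), let $a$ be an additive function attaining the maximum at $S$. Then $f(S\setminus\{i\})\ge a(S)-a(i)$, so $\Delta_i(S)\le a(i)$, and we sum over $i\in S$.

**Value and Demand Queries.** We use the oracles of Gong et al. (2025). A *value query* returns $f(S)$. A *demand query* at prices $p\in\mathbb R^n_{\ge0}$ returns a *demand set*, namely a maximizer of the surplus $f(T)-p(T)$ subject to $|T|\le k$. Queries and arithmetic operations, including square roots, take unit time.

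## 3 Bounding the principal's utility

The first lemma bounds the range in which we have to search.

**Lemma 1** *We have $M\le g(S^*)\le kM$.*

*Proof* Sets with at most one agent are feasible, which gives the lower bound. For the upper bound we may assume $g(S^*)>0$. Since $\Delta_i(S^*)\le f(S^*)$, each $i\in S^*$ has $\alpha_i(S^*)f(S^*)\ge c(i)$. By subadditivity,
$$g(S^*)\le f(S^*)-c(S^*)\le\sum_{i\in S^*}\big(f(\{i\})-c(i)\big)\le kM.\qquad\square$$

Given a target $\nu>0$, call agent $i$ *light* if $c(i)\le\nu/2$ and *heavy* otherwise. Define the prices
$$p(i)=\begin{cases}2\sqrt{2\nu c(i)}&\text{if $i$ is light,}\\ c(i)+\nu&\text{if $i$ is heavy.}\end{cases}\tag{3}$$
The price of a set exceeds the expected payment to it by at most $2\nu$.

**Lemma 2** *Every set $S$ with $g(S)>0$ satisfies $g(S)\le f(S)-p(S)+2\nu$.*

*Proof* For $i\in S$, put $x_i=\Delta_i(S)/f(S)\in[0,1]$ and $y_i=\alpha_i(S)f(S)$, so that $x_iy_i=c(i)$. If $i$ is light, AM-GM gives
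$$y_i+2\nu x_i\ge2\sqrt{2\nu c(i)}=p(i).$$
If $i$ is heavy, then $x_i>0$, and AM-GM gives
$$y_i+2\nu x_i=\frac{c(i)-\nu/2}{x_i}+\Big(\frac{\nu}{2x_i}+2\nu x_i\Big)\ge c(i)-\frac\nu2+2\nu\ge p(i).$$
Now sum over $i\in S$. We have $\sum_i y_i=f(S)-g(S)$, and $\sum_i x_i\le1$ by (2). Hence $p(S)\le f(S)-g(S)+2\nu$. $\square$

**Lemma 3** *If $T$ is a demand set at prices $p$, then $f(R)\ge p(R)$ for every $R\subseteq T$.*

*Proof* The set $T\setminus R$ is feasible, so its surplus is at most that of $T$. Together with subadditivity, this gives $p(R)\le f(T)-f(T\setminus R)\le f(R)$. $\square$

## 4 Reaching a given target

Let $q=p/2$ denote the halved prices, and let $h(R)=f(R)-q(R)$ be the surplus at those prices.

**Algorithm 1** Target Test

```
Input: a target ν > M
Output: a set U, or "fail"
Let T be a demand set at the prices p in (3)
if f(T) − p(T) < ν then return "fail"
U ← T
while some i ∈ U has h(U \ {i}) ≥ ν do
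    U ← U \ {i}
return U
```

**Theorem 1** *Let $f$ be XOS and let $\nu>M$. If Algorithm 1 fails, then $g(S^*)<3\nu$. Otherwise it returns a set $U$ with $|U|\le k$ and $g(U)\ge\nu$.*

*Proof* Suppose that the algorithm fails. Either $g(S^*)=0$, or Lemma 2 and the choice of $T$ give
$$g(S^*)\le f(T)-p(T)+2\nu<3\nu.$$

Now suppose that it returns $U$. Then $U\subseteq T$, so $|U|\le k$. By Lemma 3, a heavy agent $i\in U$ would have $f(\{i\})-c(i)\ge\nu>M$, which is impossible. Thus every $i\in U$ is light, and (3) gives
$$c(i)=\frac{q(i)^2}{2\nu},\qquad q(i)\le\nu.\tag{4}$$

Put $H=h(U)$ and $Q=q(U)$, so that $f(U)=H+Q$. Lemma 3 gives $f(U)\ge2Q$, that is, $H\ge Q$. Also $H\ge\nu$, because $h(T)\ge f(T)-p(T)\ge\nu$ and each deletion keeps $h$ at least $\nu$.

Since the loop has stopped, each $i\in U$ has $h(U\setminus\{i\})<\nu$. Using $q(i)\le\nu\le H$, we obtain
$$\Delta_i(U)=q(i)+H-h(U\setminus\{i\})>q(i)+(H-\nu)\ge q(i)+(H-\nu)\frac{q(i)}{\nu}=\frac{q(i)H}{\nu}.$$
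With (4), this yields $\alpha_i(U)\le q(i)/(2H)$. Therefore
$$g(U)\ge\Big(1-\frac{Q}{2H}\Big)(H+Q)=H+\frac{Q(H-Q)}{2H}\ge H\ge\nu.\qquad\square$$

## 5 Searching for the target

We start from the best set with at most one agent, and repeatedly ask Algorithm 1 to improve the current utility by a factor $1+\varepsilon$.

**Algorithm 2** Contract by Repeated Improvement

```
Input: ε ∈ (0, 1)
Output: a set S with |S| ≤ k
Let S be a set with |S| ≤ 1 and g(S) = M
if M = 0 then return S
while Algorithm 1 with ν = (1 + ε) g(S) returns a set U do
    S ← U
return S
```

**Theorem 2** *Let $f$ be XOS, given by a value oracle and a demand oracle over sets of size at most $k$. For every $\varepsilon\in(0,1)$, Algorithm 2 runs in time polynomial in $n$ and $1/\varepsilon$ and returns a set $S$ with $|S|\le k$ and*
$$g(S)\ge\frac{g(S^*)}{3(1+\varepsilon)}.$$
*For $\varepsilon=0.01$ the ratio exceeds $0.33$. In particular, the algorithm is a $0.0197$-approximation for Problem (1).*

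*Proof* If $M=0$, then $g(S^*)=0$ by Lemma 1, and $S$ is optimal. Let $M>0$. By induction, every call has $\nu>M$, and by Theorem 1 every successful call keeps $S$ feasible and multiplies $g(S)$ by at least $1+\varepsilon$. Since $g(S)\le kM$ by Lemma 1, there are at most $1+\log_{1+\varepsilon}k$ calls. Each makes one demand query and $O(k^2)$ value queries. The last call fails, so Theorem 1 gives $g(S^*)<3(1+\varepsilon)g(S)$. $\square$

This completes the proof of the main theorem of Gong et al. (2025). Taking $k=n$ covers the unconstrained problem. Table 1 compares the guarantees.

**Table 1** Guarantees with value and demand queries. Where there is a constraint, the demand oracle obeys it.

| Source | Rewards | Constraint | Ratio |
|---|---|---|---|
| Dütting et al. (2023) | XOS | none | about 0.0039 |
| Gong et al. (2025) | XOS | at most $k$ agents | 0.0197 |
| Feldman et al. (2026), as stated in their introduction | submodular | none | about 0.304 |
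| Theorem 2 with $\varepsilon=0.01$ | XOS | at most $k$ agents | 0.33 |

The stopping rule can also enforce the cardinality constraint by itself, at some loss in the ratio.

**Corollary 1** *Let $f$ be XOS, given by a value oracle and a demand oracle that maximizes over all subsets of $A$. For every $\varepsilon\in(0,1)$, Problem (1) has a $1/(5(1+\varepsilon))$-approximation algorithm that runs in time polynomial in $n$ and $1/\varepsilon$.*

*Proof* In Algorithm 1, raise the price of each light agent to $\max\{p(i),2\nu/k\}$, and define $q$ and $h$ from the new prices. The price of $S^*$ rises by at most $2\nu$, so failure now implies $g(S^*)<5\nu$.

Suppose that a set $U$ is returned. Lemma 3 holds for the unconstrained oracle with the same proof, so all agents of $U$ are light. They satisfy $c(i)\le q(i)^2/(2\nu)$ and $q(i)\le\nu$. This is all that the proof of Theorem 1 needs from (4), so $g(U)\ge\nu$. In particular $U$ is nonempty. For any $i\in U$, Lemma 3 and the stopping rule give
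$$(|U|-1)\frac{\nu}{k}\le q(U\setminus\{i\})\le h(U\setminus\{i\})<\nu,$$
so $|U|\le k$. The proof of Theorem 2 now applies with 5 in place of 3, and with $O(n^2)$ value queries per call. $\square$

## 6 Conclusion

For XOS rewards with value queries and cardinality-constrained demand queries, we proved a $1/(3(1+\varepsilon))$-approximation for contracts with at most $k$ agents. The proof consists of a price bound from AM-GM and an estimate for a set from which no agent can be deleted. Apart from subadditivity, it uses the XOS property only through Inequality (2). We do not know whether $1/3$ is the best ratio attainable with these oracles, or whether an unconstrained demand oracle can match it under the cardinality constraint.
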